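# Linear Distributed Estimators with Local Gains Have a Nearly Exponentially Small Worst-Case Instability Margin on Switching Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how unstable a jointly observable linear system can be if $m$ agents are to estimate its state with linear filters, uniformly over all switching directed networks of a given connectivity. The filters may have any order, and their coefficients may be arbitrary functions of time and of the agent's current neighbor set. It is shown that, for large $h$, a mode which is unobservable to $h$ agents cannot be tracked if its growth rate per switching interval exceeds $\exp(-ch/\ln^4h)$, where $c>0$ is an absolute constant. With one exchange of messages per sample, this is so even if the graph is always strongly connected. If only the union of every two consecutive graphs is strongly connected, it is so for any number of exchanges per sample and, in continuous time, for any gain. Conversely, an estimator of exponential order is constructed which tolerates growth rates below $2^{-m}/(11m^2B^2)$ whenever every $B$ consecutive graphs have a strongly connected union. The worst-case margin in each of these settings is therefore $\exp(-m^{1+o(1)})$. The same method shows that every linear consensus algorithm with such coefficients needs nearly exponential time on switching strongly connected graphs.

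## 1 Introduction

In the distributed state estimation problem, each of $m>1$ agents senses a signal $y_i=C_ix$, $i\in\mathbf m=\{1,\dots,m\}$, where $x\in\mathbb R^n$ obeys $\dot x=Ax$ or $x(\tau+1)=Ax(\tau)$. The outputs together make the system observable, but no single output need do so. Every agent is to reconstruct $x$ using messages from its neighbors.

Wang, Liu, Anderson and Morse [1] solve this problem on switching networks, for every $A$ and every convergence rate, with a linear "split-spectrum" estimator. They make consensus faster than the plant, by a high gain in continuous time and by $q$ exchanges per sample in discrete time. They assume strong connectivity at all times and leave more general graphs for future work.

This raises two questions. Could a more elaborate linear estimator do without the second time scale? Could a larger gain, more exchanges or more states make up for weaker connectivity? This paper answers both in the negative for estimators with local gains. It also determines, up to a polylogarithmic factor in the exponent, how much instability such estimators can tolerate.

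### 1.1 Background

For a fixed strongly connected graph, linear estimators exist for every jointly observable system [2,3,4,5]. For graphs which are connected only over time, guarantees for linear estimators come with further conditions. Fast switching is used in [6]. A sufficient bound on the instability is given in [7] for leader-following networks with undirected links among the followers. An exact stability criterion for one estimator, under a commutativity assumption, is given in [8]. These results concern particular estimators, and do not say whether another linear design would do better.

The estimator of [9] has no restriction on $A$. It exchanges indices which record the age of each estimate, so its gains depend on the history of the network.

The picture for consensus is similar. Equal-neighbor averaging can take exponential time [10,11], as can the simple random walk on a changing graph [12], whereas a nonlinear algorithm takes linear time [13]. A quadratic lower bound for all smooth averaging algorithms with one state per agent is proved in [14], where it is suggested that additional memory is crucial for doing better.

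*Table 1. Results for switching networks.*

| Reference | Estimators | Connectivity | Result |
|---|---|---|---|
| [1] | Split-spectrum | At all times | Any plant, with large gain or $q$ |
| [9] | With age indices | Joint | Any plant |
| [6,7,8] | Particular linear designs | Joint or on average | Conditions for those designs |
| This work | All linear designs with local gains | Over two intervals, or at all times with $q=1$ | Worst-case margin $\exp(-m^{1+o(1)})$ |

The paper makes three contributions.

- It proves a nearly exponential limit for all linear estimators with local gains. The limit allows arbitrary order, negative and time-varying weights, agent labels and centralized design.
- It gives a linear estimator whose margin matches this limit up to a factor $O(\ln^4m)$ in the exponent.
- It proves a nearly exponential lower bound on the time needed by linear consensus algorithms of the same class.

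Continuous time is treated in §2, and discrete time and consensus in §3. The construction behind the limits is described in §4. Proofs are in the appendices.

## 2 Continuous-Time Distributed Estimators

Neighbor relations are described by directed graphs on $\mathbf m$, with an arc from $j$ to $i$ when $j$ is a neighbor of $i$. Every agent is its own neighbor. A sequence of graphs is *$B$-connected* if the union of any $B$ consecutive graphs is strongly connected. In this section the $\tau$th graph is in force on $[\tau T,(\tau+1)T)$, where $T>0$ is fixed, and $\mathcal N_i(t)$ is the set of neighbors of agent $i$. Joint observability is assumed throughout.

A *linear estimator with local gains* is a system

$$\dot z_i=\sum_{j\in\mathcal N_i(t)}(F_{ij}z_j+G_{ij}y_j),\qquad x_i=H_i(t)z_i,\qquad z_i(0)=0. \tag{1}$$

Here $z_i$ has any finite dimension, and $F_{ij}$, $G_{ij}$ are functions of $t$ and $\mathcal N_i(t)$ which are piecewise continuous in $t$. They may be designed with full knowledge of $m$, $T$, $A$ and all the $C_i$. The non-adaptive estimator of [1], with its equal-neighbor weights, has this form.

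The estimator *has rate $\lambda>0$* on a class of graph sequences if there is one constant $C$ such that

$$|x_i(t)-x(t)|\le Ce^{-\lambda t}|x(0)|$$

for all $i$, $t$, $x(0)$ and all sequences in the class.

### 2.1 The Limit

Say that an eigenvalue $\mu$ of $A$ is *hidden from $h$ agents* if it has an eigenvector $v$ with $C_iv=0$ for at least $h$ values of $i$. For example, if $A=\mu I_m$ and agent $i$ senses the $i$th coordinate, then $\mu$ is hidden from $m-1$ agents. Write

$$\varepsilon(h)=\exp(-ch/\ln^4h).$$

Theorems 1, 3 and 5 hold for suitable absolute constants $c>0$ and $h_0$.

**Theorem 1.** *Let $\mu$ be hidden from $h\ge h_0$ agents. If an estimator (1) has rate $\lambda$ on all $2$-connected sequences, then*

$$(\operatorname{Re}\mu+\lambda)T\le\varepsilon(h).$$

No bound on the gains or on the order is assumed.

### 2.2 The Estimator

Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. The spaces $\mathcal V_1\cap\dots\cap\mathcal V_i$ are $A$-invariant and decrease to zero. As in [5], choose block coordinates in which the $i$th of these spaces is given by the vanishing of the first $i$ blocks. Then $A$ is block lower triangular,

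$$C_i=[\,C_{i1}\ \cdots\ C_{ii}\ 0\ \cdots\ 0\,],$$

and $(C_{ii},A_{ii})$ is observable. Let $P_i$ be the projection which sets block $i$ to zero. Let $K_i$ be zero except in block $i$, where it is chosen so that $A_{ii}+K_{ii}C_{ii}$ decays strictly faster than the desired rate.

Agent $i$ keeps a vector $x_{iU}\in\mathbb R^n$ for each $U\subseteq\mathbf m$, and outputs their average $x_i$. Let $j$ be the smallest current neighbor of $i$ in $U\setminus\{i\}$, or $j=i$ if there is none. The estimator is

$$\dot x_{iU}=(A+K_iC_i)x_{iU}-K_iy_i+P_i\big[g(x_{j,U\setminus\{i\}}-x_{iU})+\beta(x_i-x_{iU})\big], \tag{2}$$

with $g=(2m/T)\ln(2m)$ and $\beta=1/(mBT)$.

**Theorem 2.** *Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. If*

$$(\alpha(A)+\lambda)T<\frac{2^{-m}}{11m^2B^2},$$

*then (2) has rate $\lambda$ on all $B$-connected sequences.*

## 3 Discrete-Time Distributed Estimators

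Now let $x(\tau+1)=Ax(\tau)$. A linear estimator with local gains and $q$ exchanges per sample is a system

$$z_i(l+1)=\sum_{j\in\mathcal N_i(l)}\big(F_{ij}z_j(l)+G_{ij}y_j(\lfloor l/q\rfloor)\big),\qquad x_i(\tau)=H_i(\tau)z_i(q\tau), \tag{3}$$

with $z_i(0)=0$. Here $l$ counts exchanges, and $F_{ij}$, $G_{ij}$ are arbitrary functions of $l$ and $\mathcal N_i(l)$. Rate $\lambda\in(0,1)$ is defined as before, with $\lambda^\tau$ in place of $e^{-\lambda t}$.

### 3.1 The Limit

**Theorem 3.** *Let $\mu\ne0$ be hidden from $h\ge h_0$ agents.*

*(a) Suppose the graph may change at every exchange. If (3) has rate $\lambda$ on all sequences of strongly connected graphs, then $\ln(|\mu|/\lambda)\le q\,\varepsilon(h)$.*

*(b) Suppose the graph changes only at sampling times. If (3) has rate $\lambda$ on all $2$-connected sequences, then $\ln(|\mu|/\lambda)\le\varepsilon(h)$, whatever the value of $q$.*

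The discrete-time theorem of [1] assumes that the graph is both constant between samples and strongly connected. By (a), dropping the first assumption forces nearly exponentially many exchanges in the worst case. By (b), weakening the second cannot be repaired by any number of exchanges. The case $q=1$ of (a) shows that the second time scale cannot be removed even when both assumptions hold.

### 3.2 The Estimator

With the notation of §2.2 and $\beta=1/(mB)$, consider the following estimator, for which $q=1$:

$$\begin{aligned}
\bar x_{iU}&=x_{iU}+P_i\big[(1-\beta)x_{j,U\setminus\{i\}}+\beta x_i-x_{iU}\big],\\
x_{iU}(\tau+1)&=(A+K_iC_i)\bar x_{iU}(\tau)-K_iy_i(\tau).
\end{aligned} \tag{4}$$

**Theorem 4.** *If the spectral radius of $A$ satisfies $\rho(A)<\lambda\exp\big(2^{-m}/(11m^2B^2)\big)$, then (4) has rate $\lambda$ on all $B$-connected sequences.*

Define the *margin* $\kappa_m$ as the supremum of those $\kappa$ for which every jointly observable $m$-channel system with $\rho(A)<e^\kappa$ has an estimator (3), with $q=1$ and some rate $\lambda<1$, on all sequences of strongly connected graphs. Theorem 4, and Theorem 3 applied to the example in §2.1, give the following.

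**Corollary 1.** *For $m>h_0$,*

$$\frac{2^{-m}}{11m^2}\le\kappa_m\le\varepsilon(m-1).$$

*In particular, $\kappa_m=\exp(-m^{1+o(1)})$.*

The same bounds, with $44$ in place of $11$, hold for the margins in the settings of Theorems 1 and 3(b).

### 3.3 Consensus

Suppose agent $i$ holds a number $w_i\in[0,1]$. A *linear consensus algorithm with local gains* is a system (3) with $q=1$, no measurements, scalar outputs, and initial states $z_i(0)=b_iw_i$ for fixed vectors $b_i$. Say that it *succeeds at time $\tau$* if two conditions hold at that time for every sequence of strongly connected graphs:

- for all inputs, any two outputs differ by at most $1/100$;
- when all inputs equal $1$, every output is within $1/100$ of $1$.

**Theorem 5.** *If $m\ge h_0$ and such an algorithm succeeds at time $\tau$, then $\tau\ge\exp(cm/\ln^4m)$.*

The common value need not be the average of the inputs.

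## 4 The Switching Construction

A *chain* with $\ell$ layers has a start node $o$ in position $0$, a layer of four nodes in each position $1,\dots,\ell$, and an exit node in position $\ell+1$. Let $I$ be a finite interval of integers, called *steps*. A *site* is a pair consisting of a step and a layer. A *configuration* assigns to each site a nonempty subset of its layer. The nodes in that subset are *live* at that step, and the others are *dead*.

A *walk* gives, for each step, a nonempty list of nodes in consecutive increasing positions, subject to two rules.

- Each layer node on a list carries a *record*, "live" or "dead". Only the last node of a list may be recorded dead.
- Each list after the first begins either at $o$ or where the preceding list ended.

A step other than the first whose list begins at $o$ is a *return*. A *crossing* is a return followed, at that step or later, by a visit to the exit. Between returns, a walk visits at most one node of each layer. Restricting a walk to a subinterval, and merging all positions above some layer into the exit, gives a walk in a shorter chain.

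A *measure* on a set of sites is a real function of the assignments to those sites, and may be negative. Its *mass* is the sum of its values, and its norm $\|\cdot\|$ is the sum of their absolute values. Its *value on a walk* is its sum over the assignments which agree with the walk's records at those sites. The value of a product measure is the product of the values of its factors. A measure on all sites is *sealed* if its value is zero on every walk with a crossing.

The proofs of Theorems 1, 3 and 5 rest on the following results.

**Proposition 1.** *For each integer $d\ge1$ and $D=2^d$, there is a chain with $O(Dd^4)$ layers which has a sealed measure of mass $1$ and norm at most $2$ on an interval of $2^D$ steps.*

**Proposition 2.** *Add one layer to the end of this chain. For each $p\ge1$ there is a measure of mass $1$ and norm at most $6^p$ on $p2^D$ steps which vanishes on every walk that begins at $o$ and visits the exit.*

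The output of a linear estimator is a sum over paths traced backward through the network. For suitable graphs these paths are walks. Proposition 2 then gives a signed combination of admissible graph sequences under which all information about the hidden mode cancels. The small norm of the combination forces a large error on at least one of the sequences.

Using a signed measure as a certificate is familiar from the duality between polynomial approximation and indistinguishability [15]. The proof of Proposition 1 repeatedly doubles the length of the interval, and repairs larger clusters of defects at rarer scales. This is in the spirit of hierarchical error correction [16]. No result from these works is needed.

The basic cancellation is the following. Fix a layer and a set $J$ of steps. Identify a nonempty subset $S$ of the layer with the unit mass which assigns $S$ at all steps of $J$. Write $\mathsf{on}$ for the whole layer, fix a proper nonempty subset $S_0$, and put

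$$\mathsf{off}=S_0+S_0^c-\mathsf{on}.$$

This measure has mass $1$ and norm $3$. Consider a walk which visits at most one node of the layer during $J$. On it, $\mathsf{off}$ acts as an empty layer would: its value is $0$ if there is a live record, and $1$ otherwise. On such a walk, for every proper nonempty $S$,

$$S+S^c=S_0+S_0^c=\mathsf{on}+\mathsf{off},\qquad \tfrac14\sum_{|S|=1}S=\tfrac14\mathsf{on}+\tfrac34\mathsf{off}. \tag{5}$$

These statements follow by checking four cases: no records, only live records, only dead records, and both kinds.

**Lemma 1.** *Consider $u\ge1$ consecutive layers and disjoint intervals $J_1<\dots<J_p$, where $p\ge0$. Let $\eta$ assign an independent uniform singleton to each pair of an interval and a layer. There is a measure $\eta'$ with*

$$\|\eta-\eta'\|\le5^p2^{-u}$$

*which vanishes on every walk that both*

- *visits at most one node of each of these layers during each interval, and*
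- *records live nodes in the $u$ successive layers at nondecreasing steps of $J_1\cup\dots\cup J_p$.*

## 5 Concluding Remarks

The worst-case instability which linear estimators with local gains can tolerate on switching directed networks has been shown to be $\exp(-m^{1+o(1)})$ per switching interval, in each of the three settings considered. Escaping this limit takes either a stronger assumption on the network, as in [1], or an estimator outside this class, as in [9].

The limits do not cover gains which depend on past neighbor sets, on out-degrees or on the estimates themselves. Nor do they cover networks restricted to undirected graphs. They are asymptotic, and the value of $h_0$ given by the proof is very large. The estimators (2) and (4) have order $2^mn$ per agent and serve to show that the limits are nearly sharp. Whether the factor $\ln^4m$ can be removed remains open.

## Appendix A. Proofs for the Switching Construction

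**Proof of Lemma 1.** If $p=0$, take $\eta'=\eta$. Otherwise, for each sequence $1=e_0\le e_1\le\dots\le e_u\le p$, form $\eta_e$ from $\eta$ as follows. In the $i$th layer, replace the factor on $J_{e_i}$ by $\frac14\mathsf{on}$, and the factors on $J_l$ with $e_{i-1}\le l<e_i$ by $\frac34\mathsf{off}$. There are at most $2^{u+p}$ sequences, and $\|\eta_e\|\le4^{-u}(9/4)^p$. Thus $\eta'=\eta-\sum_e\eta_e$ satisfies the norm bound.

On a walk with the first property, (5) lets us compute values as probabilities in a model where each pair is independently full with probability $1/4$, and empty otherwise. The measure $\eta_e$ corresponds to the event that, for each $i$, $e_i$ is the least index $\ge e_{i-1}$ at which layer $i$ is full. These events are disjoint. The records of a walk with the second property force one of them to occur. Hence $\eta'$ vanishes on that walk. ∎

**Proof of Proposition 1.** The chain is built in $D$ stages.

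### A.1 Parameters

Put

$$a_u=1+9(d+1-u)\quad(0\le u\le d+1),\qquad E=a_0,\qquad b=2E,\qquad\Lambda=1000(bD+1)^2.$$

For $1\le j\le D$, let $2^{\nu(j)}$ be the largest power of two dividing $j$, and put

$$r_j=b2^{\nu(j)},\qquad s_j=\big\lceil(E+2)r_j\log_{4/3}\Lambda\big\rceil.$$

Stage $j$ consists of $s_j$ layers called its *guard*, followed by $s_j$ layers called its *gates*. The stages are placed in order. Each of $E$, $b$ and $\ln\Lambda$ is $O(d)$, and $\sum_jr_j\le bD(d+1)$. So there are $O(Dd^4)$ layers in all.

An integer $r>b$ has *rank* $u\le d$ if $b2^{u-1}<r\le b2^u$, and rank $d+1$ if $r>bD$. Define

$$\varphi_j(r)=\begin{cases}a_ur-E\,(j\bmod2^u)&\text{if $r$ has rank }u\le d,\\ E(D+1-j)&\text{if $r$ has rank }d+1.\end{cases}$$

In the first case $E2^u<r$, so

$$\varphi_j(r)\ge(a_u-1)r=(a_{u+1}+8)r. \tag{6}$$

In both cases $\varphi_j(r)\ge1$.

**Lemma 2.** *Let $a=a_{\nu(j)+1}$ and $1\le r\le r_j$. Take finitely many integers $p_l>b$ and $i_l\ge1$ with $j-2^{\nu(j)}\le i_l<j$. Put*

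$$r'=r+\sum_lp_l,\qquad\Phi=\sum_l\big(\varphi_{i_l}(p_l)-1\big).$$

*(i) If $r'\le r_j$, then $(a+7)(r'-r)\le\Phi$.*

*(ii) If $r'>r_j$, then $\varphi_j(r')\le ar+1-E+\Phi$.*

*Proof.* In (i), every $p_l$ has rank at most $\nu(j)$, and (6) applies.

In (ii), $r'$ has rank $u>\nu(j)$, so $a_u\le a$. Suppose first that $u\le d$, and let $t=j\bmod2^u$. Then $t\ge2^{\nu(j)}$, so $i_l\bmod2^u\le t-1$. By (6), each $p_l$ of rank below $u$ contributes at least $a_up_l$ to $\Phi$. At most one $p_l$ has rank $u$, and it contributes at least $a_up_l-E(t-1)-1$. Therefore

$$\Phi\ge a_u(r'-r)-E(t-1)-1,$$

which gives (ii).

Suppose now that $u=d+1$. If some $p_l$ has rank $d+1$, it alone contributes at least $\varphi_j(r')+E-1$. Otherwise $\Phi\ge r'-r$ by (6), and the right side of (ii) is at least $r'-E\ge ED\ge\varphi_j(r')$. ∎

### A.2 The induction over stages

A *cell of level $i$* is a dyadic interval of $2^i$ steps. Its *own sites* are those of stages $1,\dots,i$ during that interval. A probability measure $M_i$ will be constructed on these sites, and used by translation on every cell of level $i$.

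Partition a cell of level $j$ into $R\ge2$ smaller cells, called *leaves*. A cell inside it, possibly the whole cell, is *split* if it properly contains a leaf. A *pattern* $\omega$ of level $j$ is a probability measure on the cell's own sites which is the product of

- $M_i$ on the own sites of each leaf, where $i$ is the level of that leaf, and
- a point mass on the remaining sites.

A pattern is given together with its partition and an integer *size* $r(\omega)\ge R-1$. The size must exceed $r_i$ whenever a cell of level $i$ is split. In particular $r(\omega)>r_j\ge b$.

The claim is that the $M_j$ can be chosen so that

$$M_j=Z_j+\sum_\omega c_\omega\omega,\qquad c_\omega\ge0,\qquad\sum_\omega c_\omega\Lambda^{\varphi_j(r(\omega))}\le1, \tag{7}$$

where $Z_j$ is sealed for the chain of the first $j$ stages, and the sum is over finitely many patterns of level $j$.

This proves the proposition. Indeed $\sum c_\omega\le1/\Lambda$, so $Z_D$ divided by its mass has norm at most $(\Lambda+1)/(\Lambda-1)\le2$.

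For $j=0$ there are no sites, and a walk of one step has no return. Take $M_0=Z_0$ to be the unit mass, with no patterns. Now fix $j\ge1$, assume (7) at all lower levels, and write $s=s_j$ and $a=a_{\nu(j)+1}$.

Say that a measure $X$ on the own sites of the level $j$ cell *costs at most $w$* if

$$X+X_+=Z+\sum_\omega c_\omega\omega,\qquad\sum_\omega c_\omega\Lambda^{\varphi_j(r(\omega))}\le w,$$

for some $X_+\ge0$, sealed $Z$, and $c_\omega\ge0$. Cost bounds add, and scale by nonnegative factors. Sealed measures and nonpositive measures cost nothing.

It suffices to find a probability measure $X$ of cost at most $1$. Then $X+X_+$ is nonnegative and has mass at least $1$, and dividing by that mass gives (7).

### A.3 States

A *state* is specified by the following data.

- A partition into $R\ge2$ leaves, and a size $r$ with $R-1\le r\le r_j$. The size exceeds $r_i$ whenever a cell of level $i<j$ is split.
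- A set of *guarded* leaves, which excludes the first leaf.
- A *label* on each leaf.
- An *index* $k\in\{1,\dots,s+1\}$.

The state itself is the product of four probability measures:

1. the product $M$ of the measures $M_i$ on the leaves' own sites;
2. the measure $\zeta$ which assigns an independent uniform singleton to each pair of a guarded leaf and a guard layer of stage $j$;
3. the measure which chooses an independent uniform singleton for each label and each of the gates $k,\dots,s$ of stage $j$, and uses it throughout all leaves with that label;
4. any point mass on the remaining sites.

Every leaf of a state has level at least $i=j-2^{\nu(j)}$. This is because, if $i\ge1$, then $r_i>r_j$ and no cell of level $i$ can be split. Lemma 2 therefore applies to the levels of the leaves. Note also that $1000R^2\le\Lambda$.

A *group* is an unguarded leaf together with all the guarded leaves that immediately follow it. A *run* is a maximal sequence of consecutive leaves of one group with the same label. A group is *inert* if it has one run and its label occurs in no other group. The *potential* of a state is

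$$\Psi=\#\text{groups}+\#\text{runs}+\#\text{non-inert groups}.$$

Three moves will be used.

- **(M1)** In a group with several runs, give the first run the label of the second.
- **(M2)** Give a new label to a non-inert group with one run.
- **(M3)** Guard the first leaf of a group other than the first group.

None of these makes an uninvolved inert group non-inert. Move (M1) removes a run and (M2) removes a non-inert group, so each lowers $\Psi$. Move (M3) merges two groups and adds no run. It never raises $\Psi$, and it lowers $\Psi$ when applied to a non-inert group.

Define

$$\theta_k=\Lambda^{1-E}+(3/4)^{s+1-k}\Lambda^{(E+1)r_j}.$$

**Lemma 3.** *A state of size $r$, index $k$ and potential $\Psi$ costs at most $\Lambda^{\Psi+ar}\theta_k$.*

This lemma completes the induction over stages. Take the two halves of the cell as unguarded leaves with different labels, and let $r=k=1$. Then $\Psi=4$. The choice of $s$ gives $\theta_1\le2\Lambda^{1-E}$, and $a\le E-9$. So this state costs at most $2\Lambda^{-4}\le1$.

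### A.4 Proof of Lemma 3

Use downward induction on $k$ and, for fixed $k$, downward induction on $r$. Put $Q=\Lambda^{Er_j}$. The definition of $\varphi_j$ gives $\varphi_j(r_j+1)\le Er_j$, so a pattern of size $r_j+1$ costs at most $Q$. Every state is a mixture of such patterns. This settles the case $k=s+1$.

Now let $X$ be a state with $k\le s$. Let $Z$ be the product of the sealed measures $Z_i$ over its leaves.

*Replacing $M$ by $Z$.* Substitute $Z_i=M_i-\sum c_\omega\omega$ in each factor of $Z$. This expresses $Z-M$ as a signed sum of *refinements*. In a refinement, the factors of a nonempty set of leaves are replaced by patterns. Its *weight* is the product of the corresponding $c_\omega$. The levels and sizes of these patterns define $r'$ and $\Phi$ as in Lemma 2. By (7),

$$\sum_{\text{refinements}}(\text{weight})\,\Lambda^\Phi\le(1+1/\Lambda)^R-1\le2R/\Lambda. \tag{8}$$

Let $M\otimes Y$ be a state with the same partition and size as $X$, potential at most $\Psi$, and index $k'\in\{k,k+1\}$. Replace $M$ by a refinement.

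If $r'\le r_j$, let the new leaves be unguarded and inherit their labels. Condition on the guard values in the replaced leaves. The result is a mixture of states of size $r'$. Replacing one leaf by $f+1\ge2$ leaves adds at most $f+1$ groups, $f+1$ runs and $f+2$ non-inert groups. Since $3f+4\le7f$, the potential rises by at most $7(r'-r)$. By induction and Lemma 2(i), the mixture costs at most $\Lambda^{\Psi+ar+\Phi}\theta_{k'}$.

If $r'>r_j$, the result is a mixture of patterns of size $r'$, and Lemma 2(ii) gives the same bound. Hence, by (8),

$$\pm(M-Z)\otimes Y\quad\text{costs at most}\quad(2R/\Lambda)\,\Lambda^{\Psi+ar}\theta_{k'}. \tag{9}$$

Next let $Y$ be any measure on the sites outside the domain of $M$. The product of a refinement and a point mass is a pattern of size $\max(r',r_j+1)$. It costs at most $Q\Lambda^\Phi$, by Lemma 2(ii) or the definition of $Q$. Thus $Z\otimes Y$ costs at most $2Q\|Y\|$. Since $960\cdot25^R\le\Lambda^{r_j}$,

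$$\|Y\|\le24\cdot25^R\,2^{-(s+1-k)}\quad\Longrightarrow\quad Z\otimes Y\text{ costs at most }\theta_k/20. \tag{10}$$

*The walks which matter.* Call a walk *regular* if no return at a non-first step of a leaf is followed, within that leaf, by a visit to stage $j$. The measure $Z$ vanishes on all other walks, because they have a crossing of the shorter chain belonging to some leaf. A regular walk has the following property.

**(P1)** Within a leaf, there is no return between two visits to stage $j$.

Let $\zeta'$ be obtained from $\zeta$ by Lemma 1, so that $\|\zeta-\zeta'\|\le5^R2^{-s}$. Call a regular walk *admissible* if it never passes through the whole guard using only steps in guarded leaves. By (P1) and Lemma 1, $Z\otimes\zeta'$ vanishes on every walk which is not admissible. An admissible walk has a second property.

**(P2)** A return at a non-first step of a group is not followed, within that group, by a visit to a gate of stage $j$.

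Indeed, after such a return, regularity prevents the walk from reaching the guard in the group's first leaf. The group's other leaves are guarded.

By (P2), an admissible walk visits at most one node of each gate in each group. So (5) may be applied at any gate during any run.

*Case 1: every group after the first is inert.* Write $X=M\otimes\zeta\otimes\eta\otimes Y$, where $\eta$ is the factor for gates $k,\dots,s$ in the groups after the first. These groups have distinct labels which occur nowhere else. Lemma 1 therefore supplies $\eta'$ with $\|\eta-\eta'\|\le5^R2^{-(s+1-k)}$.

By (P2), a crossing by an admissible walk passes through the gates entirely after the first group. Thus $Z\otimes\zeta'\otimes\eta'\otimes Y$ is sealed. The difference between $X$ and this measure is

$$(M-Z)\otimes\zeta\otimes\eta\otimes Y+Z\otimes(\zeta\otimes\eta-\zeta'\otimes\eta')\otimes Y.$$

The last bracket has norm at most $3\cdot25^R2^{-(s+1-k)}$. By (9) and (10), $X$ costs at most $(2R/\Lambda+1/20)\Lambda^{\Psi+ar}\theta_k$, which is enough.

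*Case 2: some group $\Gamma$ after the first is not inert.* Let $\gamma$ be the label of its first run, and let $\sigma$ be the random singleton chosen for $\gamma$ at gate $k$. Conditioning on all the choices at gate $k$ expresses $X$ as a mixture of states of index $k+1$.

This mixture is now rewritten in five steps. The factor $M\otimes\zeta$ is never altered. All identities concern the remaining factor and hold on admissible walks.

The following rule is used twice. Let $\xi,\xi'$ be probability measures on one set of sites, and $\chi,\chi'$ probability measures on a disjoint set. If a walk has no records on at least one of the two sets, then $(\xi-\xi')\otimes(\chi-\chi')$ vanishes on it. On that walk,

$$\xi\otimes\chi=\xi\otimes\chi'+\xi'\otimes\chi-\xi'\otimes\chi'. \tag{11}$$

The rule is applied for fixed values of the labels' random singletons, and then averaged.

*Step 1.* Take in turn each group with several runs. Let $J$ be its first run and $J'$ the rest of the group. By (P2), a walk cannot visit both a gate after $k$ during $J$ and gate $k$ during $J'$. Apply (11) to these two sets of sites. Let $\xi'$ copy the values belonging to the second run's label, and let $\chi'=\mathsf{on}$.

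Continue with the first term. The other two are mixtures of states produced by (M1), and are set aside. Their total absolute weight, over all groups, is at most $2R$. In the continuing term, $\sigma$ now occurs only in first runs.

*Step 2.* Take in turn each group, other than $\Gamma$ and the first group, whose first run has label $\gamma$. Add a copy of the continuing term in which $\sigma^c$ replaces $\sigma$ at gate $k$ on this run. By (5), the sum equals a term with $\mathsf{on}$ there plus a term with $\mathsf{off}$ there. Continue with the former and set the latter aside.

*Step 3.* If the first run of the first group has label $\gamma$, add the corresponding copy with $\sigma^c$, and replace $\sigma+\sigma^c$ by $S_0+S_0^c$. The continuing term now has mass at most $2$. It depends on $\sigma$ only in the first run of $\Gamma$.

*Step 4.* Average over $\sigma$. By (5), this places $\frac14\mathsf{on}+\frac34\mathsf{off}$ at gate $k$ on that run. The $\mathsf{on}$ term, call it $X_1$, is a nonnegative combination of states of potential $\Psi$ with total weight at most $1/2$. Set the $\mathsf{off}$ term aside. The $\mathsf{off}$ terms from Steps 2 and 4 have total weight at most $(R-2)+3/2\le R$.

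*Step 5.* Each $\mathsf{off}$ term has $\mathsf{off}$ at gate $k$ on the first run $J$ of a non-inert group other than the first. It vanishes on walks with a live record there. Any other admissible walk cannot visit both a gate after $k$ during $J$ and the guard during the group's first leaf. If the guard visit came first, the walk would record gate $k$ live during $J$. If it came second, (P1) would fail.

Apply (11) to these two sets of sites, keeping the factor $\mathsf{off}$. Take $\xi'$ as prescribed by (M1) if the group has several runs, and by (M2) otherwise. Take $\chi'$ as prescribed by (M3). Then expand $\mathsf{off}$ into its three point masses. The result is nine signed mixtures of states, all of potential at most $\Psi-1$.

Let $X_+$ be the sum of the copies added in Steps 2 and 3. It is nonnegative and has mass at most $R$. Let $X_2$ be the sum of the terms set aside in Step 1 and those produced in Step 5. It is a signed combination of states of potential at most $\Psi-1$, with total absolute weight at most $11R$. The five steps show that

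$$X+X_+-X_1-X_2=M\otimes\zeta\otimes\delta,$$

where $\delta$ vanishes on admissible walks. The left side is a combination of states of index $k+1$ and potential at most $\Psi$, with total absolute weight at most $13R$. In particular $\|\delta\|\le13R$. Now write

$$X=X_1+X_2-X_++Z\otimes\zeta'\otimes\delta+(M-Z)\otimes\zeta\otimes\delta+Z\otimes(\zeta-\zeta')\otimes\delta.$$

The term $Z\otimes\zeta'\otimes\delta$ vanishes on every walk, so it is sealed. Apply the induction hypothesis to $X_1$ and $X_2$, and apply (9) and (10) to the last two terms. It follows that $X$ costs at most

$$\Lambda^{\Psi+ar}\theta_{k+1}\Big(\frac12+\frac{11R}{\Lambda}+\frac{26R^2}{\Lambda}\Big)+\frac{\theta_k}{20}.$$

The bracket is below $0.54$, and $\theta_{k+1}\le\frac43\theta_k$. The cost is therefore at most $\Lambda^{\Psi+ar}\theta_k$. This proves Lemma 3, and with it Proposition 1. ∎

**Proof of Proposition 2.** Divide the steps into $p$ intervals of length $2^D$. On each, take the product of the measure from Proposition 1 with $\mathsf{off}$ on the new layer. The product over all intervals has mass $1$ and norm at most $6^p$.

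A walk from $o$ to the exit records a node of the new layer as live in some interval. If it visits no other node of that layer in that interval, the factor $\mathsf{off}$ vanishes. If it does, there is a return between visits to two such nodes. This gives a crossing of the shorter chain within the interval, and the sealed factor vanishes. ∎

## Appendix B. Proofs for the Limits

Choose the largest $d$ for which the chain of Proposition 2, without its exit, has at most $h$ nodes. For large $h$,

$$D\ge c'h/\ln^4h \tag{12}$$

with an absolute constant $c'>0$. Let $v$ be the eigenvector in the hypothesis. Identify $o$ and the layer nodes with agents for which $C_iv=0$, and call all other agents *exit agents*. By joint observability there is at least one.

Each step of a configuration defines a *forward graph*. In it, $o$ has the first layer as neighbors, and each live node has the next layer as neighbors. Live nodes of the last layer have all exit agents as neighbors. In the *backward graph*, every agent has $o$ as a neighbor. Apart from self-arcs, these graphs have no other arcs.

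The union of the backward graph with any forward graph is strongly connected, because each layer has a live node. In each kind of graph, the neighbor set of a layer node depends only on whether that node is live. The neighbor sets of the other agents do not depend on the configuration.

Take $x(0)=v$. A complex $v$ is handled through its real and imaginary parts. Only exit agents then have nonzero measurements.

**Proof of Theorem 3(a).** Let $p$ be a multiple of $q$, and put $\tau=p2^D/q$. Number the first $p2^D$ exchanges in reverse order, and regard them as the steps of a configuration. At each exchange use the union of the forward and backward graphs.

Expand $x_o(\tau)$ by repeated substitution in (3). Each term follows a sequence of agents which starts at $o$, moves to a neighbor at each step, and ends at the measurement of an exit agent. A move stays in place, advances from $o$ or from a live node, or goes to $o$. The term's coefficient depends on the configuration only through the status of the node occupied at each step.

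Split each term according to these statuses, and let it remain at the exit after it ends. Then, as a function of the configuration,

$$x_o(\tau)=\sum_Wc_W\,\mathbf 1[\text{the configuration agrees with the records of }W]. \tag{13}$$

The $c_W$ are constant vectors, and every $W$ is a walk which begins at $o$ and visits the exit.

Sum $x_o(\tau)-\mu^\tau v$ against the measure of Proposition 2. By (13) the result is $-\mu^\tau v$. Every configuration gives a sequence of strongly connected graphs, so

$$|\mu|^\tau\le6^pC\lambda^\tau.$$

Letting $p\to\infty$ gives $\ln(|\mu|/\lambda)\le q2^{-D}\ln6$. Now use (12). ∎

**Proof of Theorem 3(b).** Realize each step by two sampling intervals, using first the backward graph and then the forward graph. The resulting sequence is $2$-connected.

Traced backward in time through one step, a term of the expansion first advances any number of times from $o$ or from live nodes. It then either stays where it is or goes to $o$ and remains there. Its coefficient depends on the configuration only through the status of the nodes occupied under the forward graph. So (13) holds for every $q$, with $\tau=2p2^D$. The preceding argument gives $\ln(|\mu|/\lambda)\le2^{-D-1}\ln6$. ∎

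**Proof of Theorem 1.** Use the same alternating graphs, each for time $T$. Expand the solution of (1) by variation of constants and the Peano–Baker series. Each term follows a sequence of neighbors of the kind just described. The series converges absolutely, so its terms may be collected according to the finitely many walks. Thus (13) holds at $t=2p2^DT$, and

$$e^{t\operatorname{Re}\mu}\le6^pCe^{-\lambda t}.$$

Let $p\to\infty$ and use (12). ∎

**Proof of Theorem 5.** Use two disjoint copies of the chain, with $h=\lfloor m/2\rfloor$ and start nodes $o$ and $o'$. Within each copy use the union of the forward and backward graphs. Live nodes in the first chain's last layer have $o'$ and all unused agents as neighbors. Unused agents have $o'$ as a neighbor. Live nodes in the second chain's last layer have $o$ as a neighbor.

These graphs are strongly connected. For either chain, the agents outside it act as the exit, and a backward path can re-enter the chain only at its start.

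Let $w'$ be the input which is $1$ on the first chain and $0$ elsewhere, and let $w=\mathbf 1-w'$. Suppose the algorithm succeeds at a time $\tau\le2^D$, and put

$$f=x_o(\tau;w)+x_{o'}(\tau;w').$$

By linearity, $f=x_o(\tau;\mathbf 1)+x_{o'}(\tau;w')-x_o(\tau;w')$. Hence $|f-1|\le1/50$ for all configurations.

For each fixed configuration of the second chain, $x_o(\tau;w)$ has the form (13) for the first chain. The same holds for $x_{o'}(\tau;w')$ with the chains interchanged. So $f$ sums to zero against the product of two copies of the measure of Proposition 2 with $p=1$. This product has mass $1$ and norm at most $36$, which gives the contradiction $1\le36/50$. Thus $\tau>2^D$, and (12) completes the proof. ∎

## Appendix C. Proofs for the Estimators

**Proof of Theorem 4.** Order the components of the errors $x_{iU}-x$ by block $k$. Within block $k$, put those of agent $k$ first. The error system is then block lower triangular, with bounded off-diagonal blocks. It suffices to show that each diagonal block decays at a rate strictly better than $\lambda$, uniformly over the graph sequences. For block $k$ of agent $k$, this holds by the choice of $K_k$.

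For block $k$ of the other agents, the transition matrix over $\tau$ steps is $S\otimes A_{kk}^\tau$. Here $S$ is the substochastic transition matrix of a token on the pairs $(i,U)$. The token runs backward in time and is removed on reaching agent $k$. At each step it redraws $U$ uniformly with probability $\beta$, and otherwise moves to $(j,U\setminus\{i\})$.

Put $L=mB$, and consider any $L$ consecutive steps. With probability $\beta(1-\beta)^{L-1}\ge1/(eL)$, the token redraws at the first of these steps and at no other.

Let $i$ be its position at the redraw. A *route* is a sequence of agents $i=i_0,\dots,i_f=k$ with later steps $t_1<\dots<t_f$ in this window, such that $i_l$ is a neighbor of $i_{l-1}$ at step $t_l$. A route exists, since the set of reachable agents grows in every $B$ steps until it is all of $\mathbf m$. Choose a route with $f$ least, and then choose each $t_l$ in turn as early as possible.

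With probability $2^{-m}$ the redrawn set is $\{i_1,\dots,i_f\}$. The token then follows the route. Indeed, while it waits at $i_{l-1}$, the agent $i_l$ is not a neighbor before step $t_l$. No later agent of the route is a neighbor up to and including that step, since this would give a shorter route. Earlier agents have been deleted from $U$.

Thus the token is removed within $L$ steps with probability at least $2^{-m}/(eL)$. It follows that

$$\|S\|_\infty\le C\exp\big(-\tau2^{-m}/(eL^2)\big).$$

Since $\rho(A_{kk})\le\rho(A)$, the theorem follows. ∎

**Proof of Theorem 2.** The same triangular structure applies. The token now redraws at rate $\beta$ and attempts moves at rate $g$. Consider $L=mB$ consecutive switching intervals. With probability $1/(2eL)$ there is exactly one redraw in them, and it occurs in the first half of the first interval.

Define routes using nondecreasing indices of intervals, including the remainder of the first. Choose a shortest route with earliest indices. Its set is drawn with probability $2^{-m}$.

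With probability at least $1-me^{-gT/(2m)}=1/2$, every move of the route is made within time $T/(2m)$ of becoming available. In that event all moves assigned to an interval are completed within it, and the token follows the route as before.

The probability of removal in time $LT$ is therefore at least $2^{-m}/(4eL)$. Since $4e<11$, the token's transition matrix over time $t$ satisfies

$$\|S\|_\infty\le C\exp\big(-t2^{-m}/(11L^2T)\big).$$

Under the hypothesis of the theorem, $S\otimes e^{A_{kk}t}$ decays strictly faster than $e^{-\lambda t}$. ∎
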